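# Sharp Rank Bounds for the Utility Matrix in Horizontal Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The completed federated Shapley value of Fan et al. [ICDE, 2022] evaluates data owners by filling in a utility matrix, with one row per training round and one column per coalition. For smooth, strongly convex losses, they bound the $\epsilon$-rank of this matrix by $O(\log(T)/\epsilon)$ after $T$ rounds. We determine how far this bound can be improved for the same algorithm, which uses one exact gradient step per round and learning rates of order $1/t$. For small $\epsilon$ and enough clients and rounds, the worst-case $\epsilon$-rank is $\Theta(\epsilon^{-1/4})$ under full participation and $\Theta(\epsilon^{-1/2})$ when a fixed number of clients is sampled per round. In the latter case, $\alpha$-Hölder Hessians change the exponent $1/2$ to $\max\{1/(2+\alpha),2/5\}$, and ridge regression attains $2/5$. We also find the exact orders in the column-sum norm used by the fairness guarantee of Fan et al. In that norm, one stochastic gradient step per round can force a rank proportional to the smaller of the numbers of clients and rounds. All bounds hold with probability at least $0.9$.

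**Index Terms:** contribution evaluation, federated learning, approximate rank, lower bounds

## I. Introduction

Federated learning trains one model on data that remains with many separate owners [1]. If these owners, or clients, are to be paid, the server needs a way to measure what each has contributed. The Shapley value [2] is the standard measure, but it requires the utility of every coalition of clients.

Wang et al. [3] avoid retraining by computing a Shapley value in each round among the clients selected for that round. Fan et al. [4] observed that the result depends on the luck of selection. They collect the utilities of all coalitions in all rounds into a *utility matrix* and estimate its unobserved entries by low-rank completion. The Shapley value of the completed matrix is called ComFedSV.

The rank is the central parameter of this approach. For smooth, strongly convex losses, [4, Proposition 2] states that rank $O(\log(T)/\epsilon)$ gives entrywise error $\epsilon$. No lower bound accompanies this estimate. Moreover, the fairness guarantee [4, Theorem 1] needs a small error *summed over each column*, and converting the entrywise estimate to this norm loses a factor $T$.

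We find the exact worst-case rank in both norms. The starting point is that, between rounds $n$ and $2n$, the global model moves like a random walk, and each column of the utility matrix is a function evaluated along that walk. A Lipschitz function can take almost unrelated values at successive points. A smoother function cannot, and this allows a better approximation even in unbounded dimension.

Suppose that $m$ of the $N$ clients are selected per round, and put

$$\sigma^2=\frac{N-m}{m(N-1)}.$$

Our contributions are as follows. They concern smooth, strongly convex losses, the learning rates of [4], and small tolerances. The first two assume that $N$ and $T$ are at least as large as the stated rank.

1. The worst-case rank is of order $(\sigma/\epsilon)^{1/2}+\epsilon^{-1/4}$ for entrywise error $\epsilon$, and of order $\sigma/\delta+\delta^{-1/3}$ for column-sum error $\delta$ (Theorem 1). Neither grows with $T$, $N$ or the model dimension.
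2. For fixed $m<N$ and $\alpha$-Hölder Hessians, the entrywise exponent is $\max\{1/(2+\alpha),2/5\}$. Extra smoothness stops helping at $\alpha=1/2$, because ridge regression already attains $2/5$ (Theorem 2).
3. For fixed $m<N$, logarithmically many clients suffice to force $\epsilon$-rank $\epsilon^{-1/2}$, up to a logarithmic factor (Theorem 3).
4. With stochastic local updates, a small constant column-sum error can require rank $\Omega(\min\{N,T\})$, even when all clients hold the same data (Proposition 1).

Section II reviews related work. Sections III and IV define the training process and the utility matrix. Section V states the results, Section VI concludes, and the appendices contain the proofs.

## II. Related Work

### A. Shapley-value-based Data Valuation

Ghorbani and Zou [5] applied the Shapley value to training data. Wang et al. [3] and Fan et al. [4] developed the per-round versions discussed above. A later paper of Fan et al. [6] treats vertical federated learning and gives an $O(\log(T)/\epsilon)$ rank bound for a matrix of embeddings. Shin, Rho and Kang [7] study how low-rank approximation of a kernel matrix perturbs data Shapley values. For the utility matrix itself, we know of no improvement on the upper bound in [4] and of no lower bound.

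### B. Entrywise Low-Rank Approximation

Udell and Townsend [8] and Budzinskiy [9] bound the $\epsilon$-rank of matrices generated by smooth functions. Our upper bounds use two other established ideas. One is piecewise polynomial approximation of a smoothly parameterized family, as in Siegel and Xu [10]. The other is the inequality of Carl and Pajor [11], combined with chaining as in work on Gelfand numbers of convex hulls [12], [13]. That work concerns linear functions on a set. To treat nonlinear functions, we chain the gradient and the displacement separately.

Our lower bounds count the sign patterns of low-rank matrices using Warren's theorem [14], following Alon, Frankl and Rödl [15]. Malykhin [16] develops the connection between such rigidity statements and Kolmogorov widths. Our task is to find rigid matrices inside the utility matrix of an instance that is fixed before the clients are sampled.

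## III. Federated Learning

Let $I=\{1,\dots,N\}$ with $N\ge2$. An *instance* consists of client losses $F_1,\dots,F_N$ and a test loss $\ell$ on $\mathbb R^d$, together with an initial model $w_1$. A set used as a subscript denotes an average, so $F_S=|S|^{-1}\sum_{i\in S}F_i$. We put $F_\emptyset=0$.

Fix $0<\mu<L$, $G>0$, $H>0$ and $\gamma\ge1$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on these five parameters.

**Definition 1 (Loss classes).** An instance belongs to $\mathcal C_0$ if every $f\in\{F_1,\dots,F_N,\ell\}$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f(w_1)\|\le G$. For $0<\alpha\le1$, it belongs to $\mathcal C_\alpha$ if, in addition, each such $f$ is twice differentiable and

$$\|\nabla^2f(w)-\nabla^2f(w')\|_{\rm op}\le H\|w-w'\|^\alpha .$$

Ridge regression and regularized logistic regression with bounded data lie in $\mathcal C_1$ for suitable parameters. The bound on $\nabla f(w_1)$ replaces the Lipschitz assumption of [4], which a strongly convex function cannot satisfy on all of $\mathbb R^d$. Lemma 2 implies that the losses are Lipschitz on the region that training visits.

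As in [4], `FedAvg` performs the updates

$$w_{t+1}=w_t-\eta_t\nabla F_{I_t}(w_t),\qquad \eta_t=\frac{2}{\mu(\gamma+t)}.$$

Here $I_1=I$, and $I_2,I_3,\dots$ are independent uniform subsets of size $m$, where $1\le m\le N$. Note that $\sigma\le1$, that $\sigma=0$ if $m=N$, and that $\sigma\ge1/m$ otherwise.

## IV. Approximate Rank of the Utility Matrix

The utility matrix $\mathcal U\in\mathbb R^{T\times2^N}$ has entries

$$\mathcal U_{t,S}=\ell(w_t)-\ell\big(w_t-\eta_t\nabla F_S(w_t)\big).$$

We use the two norms from [4]:

$$\|X\|_{\max}=\max_{t,S}|X_{t,S}|,\qquad \|X\|_1=\max_S\sum_t|X_{t,S}|.$$

**Definition 2 (Approximate ranks).** The $\epsilon$-rank, $\operatorname{rank}_\epsilon(X)$, is the least rank of a matrix $Z$ with $\|X-Z\|_{\max}\le\epsilon$. The *column-sum rank* at tolerance $\delta$ is the least rank of a matrix $Z$ with $\|X-Z\|_1\le\delta$.

The fairness guarantee of [4] assumes that ComFedSV is *$\delta$-completed*, meaning that the completed matrix $Z$ satisfies $\|\mathcal U-Z\|_1\le\delta$. No completion method can meet this assumption with a rank below the column-sum rank.

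The next definition lets us treat both norms together.

**Definition 3.** The matrix $\mathcal U$ is *$(r,\theta)$-approximable* if some $Z$ of rank at most $r$ satisfies

$$\|\mathcal U-Z\|_{\max}\le\theta\quad\text{and}\quad\|\mathcal U-Z\|_1\le r\theta .$$

It is *$(r,\theta)$-rigid* if every $Z$ of rank at most $r$ satisfies

$$\|\mathcal U-Z\|_{\max}\ge\theta\quad\text{and}\quad\|\mathcal U-Z\|_1\ge r\theta .$$

## V. Sharp Rank Bounds

Throughout, $r$ is a positive integer. The hard instances may depend on $r$, $N$ and $m$, but not on the selected sets $I_t$.

### A. Smooth and Strongly Convex Losses

**Theorem 1.** *Let $\theta=\sigma r^{-2}+r^{-4}$.*

*(a) For every instance in $\mathcal C_0$ and every $T$, the matrix $\mathcal U$ is $(Cr,C\theta)$-approximable with probability at least $0.9$.*

*(b) If $N,T\ge Cr$, there is an instance in $\mathcal C_0$ with $d\le4$ for which $\mathcal U$ is $(r,c\theta)$-rigid with probability at least $0.9$.*

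By the *worst-case* rank in a class we mean the largest median rank over its instances. Solving for $r$ shows that the worst-case $\epsilon$-rank and column-sum rank in $\mathcal C_0$ are

$$\Theta\Big(\min\big\{T,\ \sqrt{\sigma/\epsilon}+\epsilon^{-1/4}\big\}\Big)
\quad\text{and}\quad
\Theta\Big(\min\big\{T,\ \sigma/\delta+\delta^{-1/3}\big\}\Big).$$

This holds when $\epsilon,\delta\le c$, $T\ge C$, and $N$ is at least the displayed minimum. Appendix B also shows that $\operatorname{rank}_\epsilon(\mathcal U)\le C\epsilon^{-1/2}$ for every $\epsilon\le1$ and *every* sequence of selected sets.

### B. Losses with Hölder Hessians

The hard instances in Theorem 1 have rapidly varying Hessians. The next result measures the gain from excluding them.

**Theorem 2.** *Let $0<\alpha\le1$ and $m<N$, and put*

$$\theta=\sigma r^{-5/2}+\sigma^{1+\alpha}r^{-2-\alpha}.$$

*(a) If $r\ge\sigma^{-2}$, then for every instance in $\mathcal C_\alpha$ and every $T$, the matrix $\mathcal U$ is $(Cr,C\theta)$-approximable with probability at least $0.9$.*

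*(b) If $N,T\ge Cr$, there is an instance in $\mathcal C_\alpha$ for which $\mathcal U$ is $(r,c\theta)$-rigid with probability at least $0.9$. For $\alpha\ge1/2$, it can be a ridge regression instance with $d\le Cr$.*

Table I lists the resulting orders.

**Table I.** Worst-case ranks for small tolerances, when $N$ and $T$ are at least the listed quantity. In the last three rows, $m<N$ is fixed and constants may depend on $m$.

| Setting | $\epsilon$-rank | Column-sum rank |
|---|---|---|
| $\mathcal C_0$, full participation | $\Theta(\epsilon^{-1/4})$ | $\Theta(\delta^{-1/3})$ |
| $\mathcal C_0$ | $\Theta(\epsilon^{-1/2})$ | $\Theta(\delta^{-1})$ |
| $\mathcal C_\alpha$, $0<\alpha\le1/2$ | $\Theta(\epsilon^{-1/(2+\alpha)})$ | $\Theta(\delta^{-1/(1+\alpha)})$ |
| $\mathcal C_\alpha$, $\alpha\ge1/2$, or ridge regression | $\Theta(\epsilon^{-2/5})$ | $\Theta(\delta^{-2/3})$ |

### C. Few Clients

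The preceding lower bounds use only singleton coalitions, so they need $N\ge Cr$. Larger coalitions give almost the same bound with exponentially fewer clients.

**Theorem 3.** *Fix $m$, and let constants depend on $m$. If $N>m$, $2^N\ge Cr$ and $T\ge Cr$, there is an instance in $\mathcal C_0$ for which $\mathcal U$ is $\big(r,\ c\,r^{-2}\log^{-5}(2r)\big)$-rigid with probability at least $0.9$.*

Thus, for fixed $m<N$ and $N,T,1/\epsilon\ge C$, the worst-case $\epsilon$-rank in $\mathcal C_0$ equals $\min\{T,2^N,\epsilon^{-1/2}\}$ up to a factor $O(\log^{5/2}(1/\epsilon))$.

### D. Stochastic Local Updates

Fan et al. remark that their analysis extends to stochastic local updates. In the column-sum norm, such updates change the answer. Suppose that each client uses the gradient at one fresh uniform sample from its data, both in training and in the definition of $\mathcal U$.

**Proposition 1.** *There is a one-dimensional least-squares instance in $\mathcal C_0$, in which all clients hold the same two data points, with the following property. For every $m$ and every $r$ with $N,T\ge Cr$, the matrix $\mathcal U$ under stochastic updates is $(r,c/r)$-rigid with probability at least $0.9$.*

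For $\delta<c$, a $\delta$-completion of this matrix therefore needs rank $\Omega(\min\{N,T\})$. With exact gradients, rank $O(1/\delta)$ suffices.

## VI. Conclusion and Future Directions

We determined the worst-case order of the approximate rank of the utility matrix in the strongly convex setting of [4], in both norms used there, given enough clients. With a fixed number of clients sampled per round, the entrywise exponent falls from $1/2$ to $2/5$ as the losses become smoother, and ridge regression prevents any further decrease.

Our upper bounds show that good approximations exist, but not that they can be recovered from the observed entries. Our lower bounds limit $\delta$-completion, but do not exclude fairness obtained by other means. It remains open to remove the logarithm in Theorem 3, to treat $r<\sigma^{-2}$ in Theorem 2, and to find the exact rates without strong convexity.

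## Appendix A: Sampling and the Trajectory

**Lemma 1.** *Let $m<N$, $t\ge2$ and $\|z_1\|,\dots,\|z_N\|\le1$. Then $\zeta=(z_{I_t}-z_I)/\sigma$ has mean zero, covariance $\frac1N\sum_i(z_i-z_I)(z_i-z_I)^\top$, and $\mathbb E\|\zeta\|^4\le C$.*

*Proof.* The first two claims are the usual formulas for sampling without replacement.

By [17, Theorem 4], the expectation of a continuous convex function of a real sample sum is no larger without replacement than with replacement. Hence, for every vector $g$,

$$\mathbb E\langle g,z_{I_t}-z_I\rangle^4\le\frac{3}{m^2N}\sum_i\langle g,z_i-z_I\rangle^4 .$$

Averaging over a standard Gaussian $g$ gives $\mathbb E\|z_{I_t}-z_I\|^4\le48/m^2$. If $m\le N/2$, then $\sigma^2\ge1/(2m)$ and the claim follows. Replacing $I_t$ by its complement, and $m$ by $N-m$, only changes the sign of $\zeta$. This covers $m>N/2$. ∎

Let $w_*$ minimize $F_I$. *Block $n$* means the rounds $n\le t<2n$.

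**Lemma 2.** *For every instance in $\mathcal C_0$, the following hold.*

*(a) All $w_t$, and $w_*$, lie in a ball of radius $C$ around $w_1$.*

*(b) $\mathbb E\|w_t-w_*\|^2\le C(\sigma^2/t+\|w_1-w_*\|^2/t^4)$.*

*(c) For $\rho>0$, block $n$ can be split into intervals on each of which $w_t$ stays within $\rho$ of its first value. The expected number of intervals is at most*

$$1+\frac{C\sigma^2}{n\rho^2}+\frac{C(\sigma n^{-1/2}+n^{-2})}{\rho}.$$

*Proof.* For nonempty $S$, the map $w\mapsto w-\eta_t\nabla F_S(w)$ is $\kappa_t$-Lipschitz, where $\kappa_t=1-\mu\eta_t$ if $\eta_t\le1/L$ and $\kappa_t=1+L\eta_t$ otherwise. The second case occurs in at most $2L/\mu$ rounds. Therefore

$$\prod_{s\le u<t}\kappa_u\le C(s/t)^2. \tag{1}$$

Part (a) follows from (1), the inequality $\|w_{t+1}-w_1\|\le\kappa_t\|w_t-w_1\|+\eta_tG$, and $\|w_*-w_1\|\le G/\mu$.

All gradients along the trajectory are now bounded by $C$. By Lemma 1,

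$$\mathbb E\|w_{t+1}-w_*\|^2\le\kappa_t^2\,\mathbb E\|w_t-w_*\|^2+C\sigma^2\eta_t^2 .$$

Unrolling this recursion with (1) gives (b).

For (c), write $w_t-w_n=M_t-\sum_{n\le s<t}\eta_s\nabla F_I(w_s)$. Then $M$ is a martingale with $\mathbb E\|M_{2n-1}\|^2\le C\sigma^2/n$. By (b), the drift length $V=\sum_{n\le s<2n}\eta_s\|\nabla F_I(w_s)\|$ satisfies $\mathbb EV\le C(\sigma n^{-1/2}+n^{-2})$.

Start a new interval as soon as the distance from the current interval's first point exceeds $\rho$. Between consecutive starting times, either $M$ moves by more than $\rho/2$ or the drift has length more than $\rho/2$. The starting times, capped at $2n-1$, are stopping times, so the corresponding increments of $M$ are orthogonal. The expected number of new intervals is thus at most $4\mathbb E\|M_{2n-1}\|^2/\rho^2+2\mathbb EV/\rho$. ∎

## Appendix B: Proof for Theorem 1(a)

Let $\Omega$ be the product of the ball in Lemma 2(a) with $[0,\eta_1]$. Define

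$$\Psi_S(w,\eta)=\int_0^1\big\langle\nabla\ell(w-s\eta\nabla F_S(w)),\nabla F_S(w)\big\rangle\,ds .$$

Then $\mathcal U_{t,S}=\eta_t\Psi_S(w_t,\eta_t)$. On $\Omega$, each $\Psi_S$ is bounded by $C$ and is $C$-Lipschitz. We may extend training beyond round $T$, since deleting rows increases neither rank nor error.

We first reduce both upper bounds to single blocks. Put $n_l=2^lr$ and $k_l=2^{-l/4}r$ for $0\le l\le\lfloor4\log_2r\rfloor$, so that $1\le k_l\le n_l$.

**Lemma 3.** *Let $\theta\ge c(\sigma r^{-5/2}+r^{-5})$. Suppose that the rows in each block $n_l$ have an approximation of expected rank at most $Ck_l$, whose entrywise error is always at most $C2^{-l/4}r\theta/n_l$. Then $\mathcal U$ is $(Cr,C\theta)$-approximable with probability at least $0.9$.*

*Proof.* Keep the rows $t<r$ exactly, and use the given approximations on the blocks. Their errors are at most $C\theta$ per entry and sum to at most $Cr\theta$ in each column.

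The remaining rows have $t>r^5$. Approximate them by $\eta_t\Psi_S(w_*,0)$, which has rank at most one. In every column, the resulting errors sum to at most

$$Y=C\sum_{t>r^5}\eta_t(\|w_t-w_*\|+\eta_t).$$

Lemma 2(b) gives $\mathbb EY\le C(\sigma r^{-5/2}+r^{-5})\le C\theta$. The total expected rank is at most $r+C\sum_lk_l\le Cr$. Markov's inequality, applied to the rank and to $Y$, finishes the proof. ∎

*Proof of Theorem 1(a).* Fix $1\le k\le n$, and apply Lemma 2(c) with $\rho=\sigma(nk)^{-1/2}+n^{-2}k^{-1}$. This gives at most $Ck$ intervals in expectation. After at most $k$ further cuts, $\eta_t$ varies by at most $C/(nk)$ on each interval.

The function $u_S(w,\eta)=\eta\Psi_S(w,\eta)$ is $C\eta$-Lipschitz in $w$. Its derivative

$$\partial_\eta u_S=\big\langle\nabla\ell(w-\eta\nabla F_S(w)),\nabla F_S(w)\big\rangle$$

is $C$-Lipschitz in $\eta$. On an interval starting at round $\tau$, we therefore have

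$$\mathcal U_{t,S}=u_S(w_\tau,\eta_\tau)+(\eta_t-\eta_\tau)\,\partial_\eta u_S(w_\tau,\eta_\tau)+O\big(\rho/n+(nk)^{-2}\big).$$

The main term has rank at most two on that interval. So block $n$ has an approximation of expected rank at most $Ck$ and error at most

$$\frac Cn\left(\frac{\sigma}{\sqrt{nk}}+\frac1{nk^2}\right).$$

Since $n_lk_l=2^{3l/4}r^2$ and $n_lk_l^2=2^{l/2}r^3$, Lemma 3 applies. ∎

For an arbitrary sequence of selected sets, Lemma 2(a) still holds, so consecutive rows differ entrywise by at most $C/t^2$. Keep the first $\lceil\epsilon^{-1/2}\rceil$ rows. The others have total variation at most $C\epsilon^{1/2}$. As in [4], they split into at most $C\epsilon^{-1/2}$ groups, each within $\epsilon$ of one row. This proves the deterministic bound stated after Theorem 1.

## Appendix C: Proof for Theorem 2(a)

We use the following theorem of Carl and Pajor [11]. If $x_1,\dots,x_n$ lie in the unit ball of a Hilbert space and $1\le k\le n$, there is a subspace $E\subseteq\mathbb R^n$ of codimension less than $k$ such that

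$$\Big\|\sum_ia_ix_i\Big\|\le C\sqrt{\frac{\log(1+n/k)}{k}}\ \sum_i|a_i|\qquad(a\in E). \tag{2}$$

The constant is universal.

**Lemma 4.** *Let $M_{ab}=\langle x_a,v_b\rangle$, where $\|x_a\|\le\rho$, $\|v_b\|\le\nu$, and the $x_a$ take at most $n$ distinct values. For every $s>0$,*

$$\operatorname{rank}_{\rho\nu/s}(M)\le Cn^{1/4}s^{3/2}.$$

*Proof.* We may assume that $\rho=\nu=1$ and that there are $n$ rows. By duality, the $\ell_\infty$ distance from a column $y$ to $E^\perp$ equals $\sup\{\langle a,y\rangle:a\in E,\ \sum_i|a_i|\le1\}$.

Since $\log(1+z)\le3z^{1/3}$, inequality (2) gives an approximation of rank at most $k-1$ and error at most $C_1n^{1/6}k^{-2/3}$. This is also true, trivially, for $k>n$. Take $k=\lceil(C_1s)^{3/2}n^{1/4}\rceil$. ∎

Let $\mathcal N(X,\rho)$ be the least size of a $\rho$-net of $X$ contained in $X$.

**Lemma 5.** *Let $0<\alpha\le1/2$ and $R>0$. Let $\mathcal F$ be a finite family of functions on a convex set $\Omega$, whose gradients are bounded by $C$ and $\alpha$-Hölder with constant $C$. Let $X\subset\Omega$ be a random finite set with*

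$$\mathbb E\,\mathcal N(X,\rho)\le C(1+R^2/\rho^2)\qquad(\rho>0).$$

*For every $k\ge1$, the matrix $(f(x))_{x\in X,f\in\mathcal F}$ has an approximation of expected rank at most $Ck$, whose entrywise error is always at most*

$$C\big(R/k+(R/\sqrt k)^{1+\alpha}\big).$$

*Proof.* Choose an integer $J\ge0$ with $k\le4^J<4k$. For $j\ge0$, put $\rho_j=2^{-j}R$, let $X_j$ be a smallest $\rho_j$-net, and let $N_j=|X_j|$. Then $\mathbb EN_j\le C4^j$.

For all large $j$ we have $X_j=X$, and we let $\pi_j$ be the identity. Going down in $j$, let $\pi_{j-1}x$ be the point of $X_{j-1}$ nearest to $\pi_jx$, with a fixed rule for ties. Thus $\pi_jx$ determines $\pi_ix$ for $i<j$, and

$$\|\pi_jx-\pi_{j-1}x\|\le2\rho_j,\qquad\|x-\pi_Jx\|\le2\rho_J .$$

Put $v_0=\nabla f(\pi_0x)$ and $v_i=\nabla f(\pi_ix)-\nabla f(\pi_{i-1}x)$ for $i\ge1$. Then $\|v_0\|\le C$ and $\|v_i\|\le C\rho_i^\alpha$ for $i\ge1$. Taylor expansion at $\pi_Jx$, followed by telescoping both factors of the linear term, gives

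$$f(x)=f(\pi_Jx)+\sum_{i=0}^J\sum_{j>J}\langle v_i,\pi_jx-\pi_{j-1}x\rangle+O(\rho_J^{1+\alpha}). \tag{3}$$

The first term has rank at most $N_J$.

Consider the term $(i,j)$, and write $a=J-i$ and $b=j-J$. Group its rows by $\pi_ix$. Within a group, $v_i$ depends only on $f$, and the second factor depends only on $\pi_jx$. There are at most $N_i$ groups, and their numbers of distinct points $\pi_jx$ sum to at most $N_j$.

Apply Lemma 4 in every group with a common parameter $s_{ij}$. Two applications of Hölder's inequality bound the expected total rank by

$$Cs_{ij}^{3/2}\,\mathbb E\big[N_i^{3/4}N_j^{1/4}\big]\le Cs_{ij}^{3/2}\,4^J\,2^{-3a/2+b/2}.$$

We choose the parameters as follows.

- For $i=0$, take $s_{0j}=2^{J-b/2}$. The expected rank is at most $C4^J2^{-b/4}$. The error is at most $C\rho_j/s_{0j}=CR4^{-J}2^{-b/2}$.
- For $i\ge1$, take $s_{ij}=2^{3a/4-b/2}$. The expected rank is at most $C4^J2^{-3a/8-b/4}$. Since $\alpha\le1/2$, the error is at most $C\rho_i^\alpha\rho_j/s_{ij}\le C\rho_J^{1+\alpha}2^{-a/4-b/2}$.

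Summing these geometric series in (3) proves the lemma. ∎

*Proof of Theorem 2(a).* A bounded $\alpha$-Hölder Hessian with $\alpha>1/2$ is also $\frac12$-Hölder. Moreover, $\theta$ is of order $\sigma r^{-5/2}$ for all $\alpha\ge1/2$. So we may assume $\alpha\le1/2$.

By the chain and product rules, $\nabla\Psi_S$ is bounded and $\alpha$-Hölder on $\Omega$, with constants independent of $S$ and $d$.

For $n\ge r$, let $X=\{(w_t,\eta_t):n\le t<2n\}$ and $R=\sigma/\sqrt n$. Since $n\ge\sigma^{-2}$, we have $R\ge1/n$. The sequence $\eta_t$ is monotone and varies by at most $C/n$ on the block. Lemma 2(c) therefore gives $\mathbb E\mathcal N(X,\rho)\le C(1+R^2/\rho^2)$.

Apply Lemma 5 to the functions $\Psi_S$, and multiply row $t$ by $\eta_t$. This gives expected rank at most $Ck$ and error at most

$$\frac Cn\left(\frac{\sigma}{k\sqrt n}+\Big(\frac{\sigma}{\sqrt{nk}}\Big)^{1+\alpha}\right).$$

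Finally, $k_l\sqrt{n_l}=2^{l/4}r^{3/2}$, $\sqrt{n_lk_l}=2^{3l/8}r$ and $r^{-5}\le\sigma r^{-5/2}$. Lemma 3 applies. ∎

## Appendix D: Tools for the Lower Bounds

From now on, $w_1=0$, $\lambda=(\mu+L)/2$ and $n=C_0r$, where $C_0$ is a sufficiently large integer constant. We may assume $T\ge2n$. The symbols $\xi$ denote independent uniform signs.

We use three simple facts.

- To prove $(r,c\theta)$-rigidity, it suffices to show that, for every $Z$ of rank at most $r$, some set of at most $n$ columns of $\mathcal U-Z$ contains $cn^2$ entries of magnitude at least $c\theta$. One column then contains $cn$ such entries.
- We draw instances independently of the selected sets. If the instance is admissible and $\mathcal U$ is rigid with joint probability at least $0.95$, then some fixed admissible instance gives rigidity with probability at least $0.9$.
- Since $|1-\lambda\eta_t|\le\kappa_t$, inequality (1) gives

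$$z_1=0,\quad z_{t+1}=(1-\lambda\eta_t)z_t+\eta_tg_t\quad\Longrightarrow\quad\|z_t\|\le C\sup_s\|g_s\|. \tag{4}$$

**Lemma 6.** *For each integer $K\ge1$ there is $c_K>0$ such that the following holds for all sufficiently large $p$. Let $B$ be a random $p\times p$ matrix. Suppose that, in some fixed order, each entry has conditional probability at most $1/2$, given the earlier entries, of lying in any given closed interval of length $3$.*

*Then the following implication holds with probability at least $0.99$. If at most $p^2/8$ entries of $B$ exceed $K$ in magnitude, then every matrix of rank at most $c_Kp$ differs from $B$ by at least $1$ in at least $p^2/8$ entries.*

The conditional probability hypothesis holds, in particular, for a fixed matrix plus twice a matrix of independent signs.

*Proof.* Warren's theorem [14], in the form of [18, Corollary 2.1], states that $M\ge v$ real polynomials of degree at most $D$ in $v$ variables have at most $(8eDM/v)^v$ sign patterns in $\{-,0,+\}^M$.

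Let $k=\lfloor c_Kp\rfloor$. The entries of a matrix $Z$ of rank at most $k$ are quadratic polynomials in $2kp$ variables. Consider the signs of $Z_{ab}-j$ for all $a,b$ and all integers $|j|\le K+1$. For small $c_K$, the number of patterns is at most

$$\big(8e(2K+3)p/k\big)^{2kp}\le e^{p^2/16}.$$

At each position, a pattern either certifies that $|Z_{ab}|>K+1$ or specifies a closed unit interval containing $Z_{ab}$. Call the position a *hit* if the second case holds and $B_{ab}$ is within $1$ of that interval.

For a fixed pattern, the number of hits is stochastically dominated by $\mathrm{Bin}(p^2,1/2)$. It exceeds $3p^2/4$ with probability at most $e^{-p^2/8}$. So with probability at least $1-e^{-p^2/16}$, every pattern has at least $p^2/4$ positions that are not hits. Each such position with $|B_{ab}|\le K$ has $|B_{ab}-Z_{ab}|\ge1$. ∎

The next lemma is a version of the classical fact that a random walk in three dimensions visits linearly many sites [19].

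Let $m<N$ and $N\ge4$, and fix a constant $\beta>0$. Assign the vectors $0,\beta\mathbf e_1,\beta\mathbf e_2,\beta\mathbf e_3\in\mathbb R^3$ to the clients as evenly as possible, and call client $i$'s vector $a_i$. Define

$$\tilde x_1=0,\qquad\tilde x_{t+1}=(1-\lambda\eta_t)\tilde x_t+\eta_ta_{I_t},\qquad h=\sigma/n .$$

Let $z_t\in\mathbb Z^3$ be a lattice point nearest to $\tilde x_t/h$.

**Lemma 7.** *With probability at least $0.99$, the points $z_t$ take at least $cn$ distinct values in block $n$. Here $c$ may depend on $\beta$.*

*Proof.* Put $\zeta_u=(a_{I_u}-a_I)/\sigma$. Each of the four vectors is held by at least $N/8$ clients. By Lemma 1, $\zeta_u$ has mean zero, covariance at least $(\beta^2/64)\,\mathrm{Id}$, and a bounded fourth moment. Taylor expansion gives $|\mathbb Ee^{\mathrm i\langle\omega,\zeta_u\rangle}|\le e^{-c\|\omega\|^2}$ for $\|\omega\|\le c$.

Let $n\le s<t<2n$, and condition on the selections before round $s$. Then $\tilde x_t/h$ is a fixed vector plus

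$$Y=\sum_{s\le u<t}\Big(n\eta_u\prod_{u<v<t}(1-\lambda\eta_v)\Big)\zeta_u .$$

The summands are independent, and their coefficients lie in $[c,C]$.

Esseen's inequality [20, Lemma 7.17] states that, for every $c_1>0$ and every random vector $Y$ in $\mathbb R^3$,

$$\sup_z\mathbb P(\|Y-z\|\le1)\le C(c_1)\int_{\|\omega\|\le c_1}|\mathbb Ee^{\mathrm i\langle\omega,Y\rangle}|\,d\omega .$$

For small $c_1$, our integrand is at most $e^{-c(t-s)\|\omega\|^2}$. Hence $\mathbb P(z_s=z_t)\le C(t-s)^{-3/2}$.

By Markov's inequality, with probability at least $0.99$ there are at most $Cn$ ordered pairs $(s,t)$ in the block with $z_s=z_t$. By the Cauchy–Schwarz inequality, there are then at least $n/C$ distinct values. ∎

## Appendix E: Proofs for Theorems 1(b) and 2(b)

We give three constructions. In each, $Z$ is an arbitrary matrix of rank at most $r$.

### 1) Oscillating client losses

*For $0\le\alpha\le1$ and $m<N$, we obtain $(r,c\sigma^{1+\alpha}r^{-2-\alpha})$-rigidity in $\mathcal C_\alpha$ with $d=4$.*

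Use the notation of Lemma 7. Fix a smooth $\chi:\mathbb R^3\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^3$ and is supported in $(-1,1)^3$. For $w=(x,y)\in\mathbb R^3\times\mathbb R$, put

$$\psi_i(x)=\sum_{z\in\mathbb Z^3}\xi_{i,z}\chi(x-z),\qquad P_i(w)=\beta h^{2+\alpha}\sin(y/h)\,\psi_i(x/h),$$

$$F_i(w)=\tfrac\lambda2\|w\|^2-\langle a_i,x\rangle+P_i(w),\qquad\ell(w)=\tfrac\lambda2\|w\|^2+Gy .$$

We have $|\psi_i|\le8$ and $\|\nabla^jP_i\|\le C\beta h^{2+\alpha-j}$ for $j=1,2,3$. In particular,

$$\|\nabla^2P_i(w)-\nabla^2P_i(w')\|\le C\beta h^\alpha\min\{1,\|w-w'\|/h\}\le C\beta\|w-w'\|^\alpha .$$

So the instance lies in $\mathcal C_\alpha$ for small $\beta\le1$. By (4), with constants independent of $\beta$,

$$\|w_t\|\le C\beta,\qquad\|w_t-(\tilde x_t,0)\|\le C\beta h^{1+\alpha}\le C\beta h. \tag{5}$$

Write $g=\nabla P_i(w_t)$. Expanding the quadratic test loss gives

$$\mathcal U_{t,\{i\}}=Q_{t,i}+\eta_t\big\langle\nabla\ell(w_t)-\lambda\eta_t\big(\lambda w_t-(a_i,0)\big),\,g\big\rangle-\tfrac\lambda2\eta_t^2\|g\|^2 .$$

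Here $Q_{t,i}$ depends on $i$ only through $a_i$, so $Q$ has rank at most four.

By (5), the first vector in the inner product is $(0,0,0,G)+O(\beta)$. Also $\|g\|\le C\beta h^{1+\alpha}$, and the last coordinate of $g$ is $\beta h^{1+\alpha}(\psi_i(\tilde x_t/h)+O(\beta))$. Fixing $\beta$ small enough, we obtain

$$\mathcal U_{t,\{i\}}=Q_{t,i}+G\beta\eta_th^{1+\alpha}\big(\psi_i(\tilde x_t/h)+E_{t,i}\big),\qquad|E_{t,i}|\le\tfrac14. \tag{6}$$

On the event of Lemma 7, choose $p=\lfloor cn\rfloor$ rounds in block $n$ whose points $z_t$ are distinct and lie in one residue class modulo $2\mathbb Z^3$. This choice depends only on the selected sets. Choose any $p$ clients.

Condition on the selected sets and on all signs outside that residue class. At $\tilde x_t/h$, the bump centered at $z_t$ equals one, and all other bumps of its class vanish. So $B_{t,i}=2\psi_i(\tilde x_t/h)$ equals $2\xi_{i,z_t}$ plus a fixed number, and $|B_{t,i}|\le16$.

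The matrix with entries $2(Z_{t,\{i\}}-Q_{t,i})/(G\beta\eta_th^{1+\alpha})$ has rank at most $r+4\le c_{16}p$. Lemma 6 and (6) give $p^2/8$ entries of $\mathcal U-Z$ of magnitude at least

$$\tfrac14G\beta\eta_th^{1+\alpha}\ge c\sigma^{1+\alpha}n^{-2-\alpha}.$$

The joint success probability is at least $0.98$.

### 2) An oscillating test loss

*For $\sigma\le n^{-2}$, we obtain $(r,cr^{-4})$-rigidity in $\mathcal C_0$ with $d=2$.*

Let $b_i=G(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N)$ and $F_i(w)=\frac\lambda2\|w\|^2-\langle b_i,w\rangle$. Then $w_*=w_1=0$.

Consider the $n$ clients $j\lfloor N/n\rfloor$, $1\le j\le n$. Their angles are separated by at least $\pi/n$. Distinct learning rates in block $n$ differ by at least $c/n^2$. Hence, for these clients and rounds, the points $\eta_tb_i$ are $2\rho$-separated with $\rho=c/n^2$.

Fix a smooth $\chi$ that equals $1$ on the disc of radius $1/2$ and is supported in the open unit disc. Summing over the same pairs $(t,i)$, put

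$$\ell(w)=\tfrac\lambda2\|w\|^2+\beta\rho^2\sum_{t,i}\xi_{t,i}\,\chi\big((w-\eta_tb_i)/\rho\big).$$

The supports are disjoint, so the instance lies in $\mathcal C_0$ for a small constant $\beta$. The trajectory does not depend on the signs.

By Lemma 2(b), $\mathbb P(\|w_t\|>\rho/2)\le C\sigma^2/(n\rho^2)\le C/n$ in block $n$. So with probability at least $0.99$, at least $p=\lfloor n/2\rfloor$ of these rounds have $\|w_t\|\le\rho/2$. In such a round,

$$\mathcal U_{t,\{i\}}=\ell(w_t)-\tfrac\lambda2\|(1-\lambda\eta_t)w_t+\eta_tb_i\|^2-\beta\rho^2\xi_{t,i}.$$

Since $\|b_i\|=G$, the first two terms are affine in $b_i$ and form a matrix of rank at most three. Condition on the selected sets, and apply Lemma 6 to $2\xi$ on $p$ such rounds and $p$ of the clients. Since $r+3\le c_2p$, we obtain $p^2/8$ entries of $\mathcal U-Z$ of magnitude at least $\beta\rho^2/2\ge cn^{-4}$. The joint success probability is at least $0.98$.

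### 3) Ridge regression

*For $m<N$, we obtain $(r,c\sigma r^{-5/2})$-rigidity with quadratic losses.*

Let $D=16n$ and $d=2D\le N$. Divide the clients as evenly as possible into $2D$ types. The fraction $\nu_j$ of clients of type $j$ lies in $[1/(4D),1/D]$. A client $i$ of type $j$ has $b_i=G\mathbf e_j$.

Let $\Gamma$ be a $D\times D$ standard Gaussian matrix, let $\beta=(L-\mu)/8$, and put

$$F_i(w)=\tfrac\lambda2\|w\|^2-\langle b_i,w\rangle,\qquad\ell(w)=\tfrac12w^\top Aw,\qquad A=\lambda\,\mathrm{Id}+\frac\beta{\sqrt D}\begin{pmatrix}0&\Gamma\\\Gamma^\top&0\end{pmatrix}.$$

We have $\|\Gamma\|_{\rm op}\le3\sqrt D$ with probability at least $1-e^{-D/2}$ [21, Theorem II.13]. On this event, all the Hessians have spectrum in $(\mu,L)$, and the instance lies in every $\mathcal C_\alpha$. Up to an additive constant, each loss then has the ridge form $\frac12\|Xw-y\|^2+\frac\mu2\|w\|^2$.

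*Recovering the sampling noise.* For $j\le D$, choose a client $i_j$ of type $D+j$, and put $V_{t,j}=\langle w_t,A\mathbf e_{D+j}\rangle$. Since $b_i^\top Ab_i=\lambda G^2$ for all $i$, expansion gives

$$\mathcal U_{t,\{i_j\}}=Q_t-G\eta_t(1-\lambda\eta_t)V_{t,j}, \tag{7}$$

where $Q_t$ does not depend on $j$.

Write $(b_{I_t}-b_I)/(G\sigma)=(\zeta_t,\zeta'_t)\in\mathbb R^D\times\mathbb R^D$. The update rule gives

$$\frac{V_{t+1,j}-(1-\lambda\eta_t)V_{t,j}}{\eta_t}=\langle b_I,A\mathbf e_{D+j}\rangle+\frac{\beta G\sigma}{\sqrt D}B_{t,j}, \tag{8}$$

where

$$B_{t,j}=\zeta_t^\top\Gamma\mathbf e_j+(\lambda/\beta)\sqrt D\,\zeta'_{t,j}.$$

Replace $\mathcal U$ by $Z$ in (7) for $n\le t\le2n$, and solve (7) and (8) for the corresponding matrix $\hat B$ on block $n$. This uses linear row operations and two rank-one corrections. Therefore $\operatorname{rank}\hat B\le r+2$, and

$$|B_{t,j}-\hat B_{t,j}|\le\frac{Cn^{5/2}}\sigma\Big(|(\mathcal U-Z)_{t,\{i_j\}}|+|(\mathcal U-Z)_{t+1,\{i_j\}}|\Big). \tag{9}$$

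*Rigidity of $B$.* By Lemma 1, the covariance of $(\zeta_t,\zeta'_t)$ is $\operatorname{diag}(\nu)-\nu\nu^\top\preceq\mathrm{Id}/D$. Moreover, $\frac18\le\mathbb E\|\zeta_t\|^2\le1$ and $\mathbb E\|\zeta_t\|^4\le C$.

Let $\tau_t$ be the distance from $\zeta_t$ to the span of $\zeta_n,\dots,\zeta_{t-1}$. In block $n$ this span has dimension less than $n$. Conditionally on the earlier selections, we thus have

$$\mathbb E\tau_t^2\ge\tfrac18-\tfrac nD=\tfrac1{16},\qquad\mathbb E\tau_t^4\le C .$$

By the Paley–Zygmund inequality, $\tau_t^2\ge1/32$ with conditional probability at least $c$. By binomial domination, with probability at least $0.99$ there are $p=\lfloor cn\rfloor$ such rounds, for a smaller $c$. Restrict $B$ to these rounds and to $j\le p$.

Given the selected sets, the columns of $B$ are independent Gaussian vectors. Each entry has conditional variance at least $1/32$ given the earlier entries in its column. The conditional densities of the entries of $16B$ are therefore below $1/6$, as Lemma 6 requires.

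Also, $\mathbb EB_{t,j}^2\le C$ throughout the block. For a large constant $K$, Markov's inequality shows that, with probability at least $0.99$, at most $p^2/8$ of the $np$ entries with $j\le p$ have $|16B_{t,j}|>K$.

The constants $K$ and $c$ do not depend on $C_0$, so we may assume $r+2\le c_Kp$. Lemma 6 gives $p^2/8$ entries with $|B-\hat B|\ge1/16$. Each entry of $\mathcal U-Z$ occurs in at most two instances of (9). Hence at least $p^2/16$ entries in $p$ columns have magnitude at least $c\sigma n^{-5/2}$. The joint success probability is at least $0.96$.

### 4) Combining the constructions

For Theorem 1(b), use Construction 2 if $\sigma\le n^{-2}$, and Construction 1 with $\alpha=0$ otherwise.

For Theorem 2(b), use Construction 3 if the first term of $\theta$ is at least the second, and Construction 1 otherwise. The first case always holds when $\alpha\ge1/2$. ∎

## Appendix F: Proof for Theorem 3

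Let $q=\lceil\log_2(n+1)\rceil\le N$ and $d=q+3$. Take the vectors $a_i$ of Lemma 7 with $\beta=G/2$. Put $b_i=(a_i,\beta\mathbf e_i)\in\mathbb R^3\times\mathbb R^q$ for $i\le q$, and $b_i=(a_i,0)$ otherwise. Let $F_i(w)=\frac\lambda2\|w\|^2-\langle b_i,w\rangle$.

The first three coordinates of $w_t$ equal $\tilde x_t$. For nonempty $S$, the coalition model

$$v_{t,S}=(1-\lambda\eta_t)w_t+\eta_tb_S$$

is within $C/n$ of $w_t$ throughout block $n$.

Recall that $h\ge1/(mn)$. On the event of Lemma 7, choose $p=\lfloor cn\rfloor$ rounds whose points $z_t$ are distinct and congruent modulo a sufficiently large integer constant. Coalition models from different chosen rounds are then at $\ell_\infty$ distance at least $1/n$.

Choose $p$ distinct nonempty subsets of $\{1,\dots,q\}$. In the same round, any two of their models differ by at least $\beta\eta_t/q$ in some coordinate. Thus all $p^2$ models are at pairwise $\ell_\infty$ distance greater than $\rho=c/(nq)$.

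Let $\tau=1/(3200d)$. Take a product $\chi$ of smooth one-dimensional cutoffs that is supported in $(-\frac12,\frac12)^d$ and equals $1$ on the *core* $[-\frac12+\tau,\frac12-\tau]^d$. Its first and second partial derivatives can be bounded by $C/\tau$ and $C/\tau^2$. Its gradient and Hessian then have norm at most $Cd^3$.

With an independent uniform shift $u\in[0,1]^d$, define

$$\ell(w)=\tfrac\lambda2\|w\|^2+c'\rho^2d^{-3}\sum_{z\in\mathbb Z^d}\xi_z\,\chi(w/\rho-z-u).$$

The instance lies in $\mathcal C_0$ for a small constant $c'$, and the trajectory does not depend on $\ell$.

The $p^2$ models lie in distinct cells $z(t,S)$ of the shifted grid. Each misses the core of its cell with probability at most $2\tau d=1/1600$. So with probability at least $0.99$, at most $p^2/16$ miss. For all the others,

$$\mathcal U_{t,S}=\ell(w_t)-\tfrac\lambda2\|v_{t,S}\|^2-c'\rho^2d^{-3}\xi_{z(t,S)}.$$

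The first two terms form a matrix of rank at most $d+2$, and $r+d+2\le c_2p$ for large $C_0$.

Condition on the selected sets and the shift, and apply Lemma 6 to $(2\xi_{z(t,S)})$. After discarding the misses, every $Z$ of rank at most $r$ leaves at least $p^2/16$ entries of $\mathcal U-Z$ of magnitude at least

$$c'\rho^2d^{-3}/2\ge c\,r^{-2}\log^{-5}(2r).$$

The joint success probability is at least $0.97$. ∎

## Appendix G: Proof for Proposition 1

Give every client the two points $a=\pm\beta/\lambda$, with sample loss $\frac\lambda2(w-a)^2$. Let $\ell(w)=\frac\lambda2(w+G/\lambda)^2$. Client $i$ uses the gradient $\lambda w_t+\beta\xi_{t,i}$ in round $t$. By (4), $|w_t|\le C\beta$.

Since $\xi_{t,i}^2=1$, expansion gives

$$\mathcal U_{t,\{i\}}=Q_t+\beta\eta_t\big(G+\lambda(1-\lambda\eta_t)w_t\big)\xi_{t,i},$$

where $Q_t$ does not depend on $i$. For a small constant $\beta$, the coefficient of $\xi_{t,i}$ is always at least $c/n$ in block $n$.

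Apply Lemma 6 to $2\xi$ on that block and $n$ clients. Given $Z$ of rank at most $r$, subtracting $Q_t$ from row $t$ and dividing by the coefficient gives a matrix of rank at most $r+1\le c_2n$. The lemma covers all such matrices simultaneously, including those that depend on $\xi$. So, with probability at least $0.99$, every such $Z$ leaves at least $n^2/8$ entries of $\mathcal U-Z$ of magnitude at least $c/n$ in these $n$ columns. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[2] L. S. Shapley, "A value for n-person games," in *Contributions to the Theory of Games II*, 1953.

[3] T. Wang, J. Rausch, C. Zhang, R. Jia, and D. Song, "A principled approach to data valuation for federated learning," in *Federated Learning: Privacy and Incentive*, 2020.

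[4] Z. Fan, H. Fang, Z. Zhou, J. Pei, M. P. Friedlander, C. Liu, and Y. Zhang, "Improving fairness for data valuation in horizontal federated learning," in *ICDE*, 2022. arXiv:2109.09046.

[5] A. Ghorbani and J. Zou, "Data Shapley: Equitable valuation of data for machine learning," in *ICML*, 2019.

[6] Z. Fan, H. Fang, X. Wang, Z. Zhou, J. Pei, M. P. Friedlander, and Y. Zhang, "Fair and efficient contribution valuation for vertical federated learning," in *ICLR*, 2024.

[7] S. Shin, D. Rho, and M. Kang, "On the low rank theory of Data Shapley: A kernel perspective," arXiv:2611.36228, 2026.

[8] M. Udell and A. Townsend, "Why are big data matrices approximately low rank?" *SIAM J. Math. Data Sci.*, vol. 1, 2019.

[9] S. Budzinskiy, "When big data actually are low-rank, or entrywise approximation of certain function-generated matrices," arXiv:2407.03250, 2024.

[10] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks," arXiv:2101.12365, 2021.

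[11] B. Carl and A. Pajor, "Gelfand numbers of operators with values in a Hilbert space," *Invent. Math.*, vol. 94, pp. 479–504, 1988.

[12] B. Carl, I. Kyrezi, and A. Pajor, "Metric entropy of convex hulls in Banach spaces," *J. London Math. Soc.*, vol. 60, 1999.

[13] B. Carl and D. E. Edmunds, "Gelfand numbers and metric entropy of convex hulls in Hilbert spaces," *Studia Math.*, vol. 159, pp. 391–402, 2003.

[14] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[15] N. Alon, P. Frankl, and V. Rödl, "Geometrical realization of set systems and probabilistic communication complexity," in *FOCS*, 1985.

[16] Y. Malykhin, "Widths and rigidity," arXiv:2205.03453, 2022.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[18] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

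[19] A. Dvoretzky and P. Erdős, "Some problems on random walk in space," in *Proc. Second Berkeley Symposium*, 1951.

[20] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
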